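# Depth Separation with Multilayer Mean-Field Networks: Learning an Unknown Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ren, Zhou and Ge (2023) proved that gradient flow on a three-layer mean-field network learns $\mathrm{ReLU}(1-\|x\|)$. They asked whether it can also learn $\mathrm{ReLU}(1-\|P_Sx\|)$ for an unknown subspace $S$. We show that it can, from small initialization and with all layers trained together. The result covers subspaces of every dimension and every regular spherically symmetric input distribution. For Gaussian inputs, width $\tilde O(\mathrm{poly}(d)/\varepsilon)$ and time $\mathrm{poly}(d)\log(1/\varepsilon)$ suffice for loss $\varepsilon$, and the guarantee extends to mini-batch SGD. On the same problem, two-layer networks with arbitrary activations and weights need width exponential in $\dim S$ to reach inverse-polynomial loss.

## 1 Introduction

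Some functions have small three-layer networks and no small two-layer approximation (Eldan and Shamir, 2016; Daniely, 2017). One of the simplest is $\mathrm{ReLU}(1-\|x\|)$ (Safran, Eldan and Shamir, 2019). Ren, Zhou and Ge (2023), henceforth RZG, made this separation algorithmic: a three-layer network with all layers trained learns the function with width and time $\mathrm{poly}(d,1/\varepsilon)$.

In their problem, however, the random first layer already computes approximately the right feature, a multiple of $\|x\|$. Their first open question concerns the target $\mathrm{ReLU}(1-\|P_Sx\|)$, for which the feature has to be found. This paper answers that question.

We first recall the network and describe our result. Section 2 gives the formal statements, Section 3 studies the idealized dynamics, and Section 4 shows that a finite network follows them. The appendices contain the remaining proofs.

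### 1.1 The Learner Network

Let $\sigma$ be the ReLU. We use the network of RZG with first-layer width $m$ and one second-layer neuron:
$$F(x)=\frac1m\sum_{i=1}^m\|w_i\|\sigma(w_i\cdot x),\qquad h(x)=b-aF(x),\qquad f(x)=\sigma(h(x)).$$
In their notation, $(w_2,b_2)=(-a,b)$. Several identically initialized second-layer neurons would give the same dynamics.

### 1.2 Main Result and Our Techniques

**Theorem 1.1 (Main result, informal).** *For every subspace $S$ and every regular spherically symmetric distribution, gradient flow on the squared loss learns $\sigma(1-\|P_Sx\|)$ with polynomial width and time. For Gaussian inputs, SGD does so with polynomially many samples, whereas two-layer networks need width $e^{\Omega(\dim S)}$ at inverse-polynomial accuracy.*

The proof has two stages. While the first layer is small, its neurons move almost independently. An exact formula for their angular velocity shows that all of them turn toward $S$. A conserved quantity shows that their norms stay balanced enough for $F$ to approximate a multiple of $\|P_Sx\|$.

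The network then follows a three-dimensional system for polynomially long, so the usual Grönwall bound would be exponentially large. We instead measure the error relative to the scale of the first layer. Inside $S$, the expansion of errors cancels the growth of that scale, and the interaction between neurons has a favorable sign.

### 1.3 Related Works

**Algorithmic aspect of depth separation.** RZG is the closest work. Safran and Lee (2022) learn ball indicators with a frozen first layer. Nichani, Damian and Lee (2023) learn functions of a quadratic feature to error $o_d(1)$, using layerwise training with frozen innermost weights. Wang, Nichani and Lee (2023) and Fu et al. (2024) extend the layerwise approach. These three papers allow more general link functions and have much better sample bounds than ours. Ren, Wang and Lee (2026) separate constant from logarithmic depth, again by layerwise training. We know of no earlier depth separation in which all layers train together and the first layer must find a hidden subspace.

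**Small initialization and symmetry.** Early alignment is a known mechanism in two-layer networks (Maennel, Bousquet and Gelly, 2018; Boursier, Pillaud-Vivien and Flammarion, 2022), and our first stage builds on it. For two-layer networks and the target $\|P_Sx\|$, Hajjar and Chizat (2022) reduce the infinite-width dynamics to the angle between a neuron and $S$, and observe alignment numerically. We use the same coordinate.

**Discretizing mean-field dynamics.** Glasgow, Wu and Bruna (2025) and Glasgow and Bruna (2026) control finite-width errors over long times for one hidden layer with smooth activations, under stability or loss-decay assumptions. Our energy estimate uses their split into a local term and a dissipative interaction. That split is also related to the loss decomposition of RZG.

**Lower bounds.** Safran, Reichman and Valiant (2024) prove a constant-accuracy approximation separation, and Bortolotto, Ganacim and Oliveira (2026) prove one for radial functions under Gaussian measure. Both bound the weights of the shallow network. Our lower bound needs inverse-polynomial accuracy but no weight bound. It uses the Hermite-rank argument found in Dogariu and Bruna (2026, Lemma 22).

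## 2 Preliminaries

**Notations.** We write $\bar v=v/\|v\|$ and $\mathbb E_i=\frac1m\sum_i$. The symbol $\pm s$ denotes an error of norm at most $s$. The parameters are $\theta=(a,b,w_1,\dots,w_m)$, with the mean-field metric $\|\theta\|^2=a^2+b^2+\mathbb E_i\|w_i\|^2$. We put $M=\mathbb E_i\|w_i\|^2$ and $n(w,x)=\|w\|\sigma(w\cdot x)$.

**Target function and input distribution.** Let $d\ge2$, let $S\subseteq\mathbb R^d$ have dimension $k\ge1$, and let $P$ be the projection onto $S$. Write
$$P^\perp=I-P,\qquad r=\|Px\|,\qquad y=\sigma(1-r),\qquad y_0=\mathbb E y,\qquad \mathcal L=\tfrac12\mathbb E(f-y)^2.$$

**Definition 2.1.** For $B\ge\max(d,3)$, the pair $(\mathcal D,S)$ is *$B$-regular* if $\mathcal D$ is spherically symmetric, $\|x\|$ has density at most $B(1+t)^{-4}$, and $\mathbb P(r<1)\ge1/B$.

**Training algorithm and main result.** With $R=f-y\mathbf 1\{h>0\}$, gradient flow on $\mathcal L$ is
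$$\dot a=\mathbb E[RF],\qquad \dot b=-\mathbb E R,\qquad \dot w_i=a\,\mathbb E[R\,\nabla_w n(w_i,x)].\tag{1}$$
SGD takes Euler steps of (1), replacing each expectation by an average over a fresh batch. We start from $a=1$, $b=b_0:=B^{-9}$, and independent $w_i$ uniform on the sphere of radius $m^{-\Gamma}$.

**Theorem 2.2 (Main result).** *There are absolute constants $C_0,C_1,C_2$ with the following property. Let $(\mathcal D,S)$ be $B$-regular, let $m\ge B^{C_2}$, and set*
$$T=B^{C_1}\log m,\qquad \varepsilon_m=B^{C_2}\frac{\log^3m}{m}.$$

*(a) Take $\Gamma=B^{C_0}$. With probability at least $1-1/m$, gradient flow reaches $\mathcal L\le\varepsilon_m$ by time $T$.*

*(b) If $\mathcal D$ is Gaussian or $S=\mathbb R^d$, the same holds with $\Gamma=30$. In this case SGD with step size $\eta=m^{-6}$ and batch size $m^{19}$ also has $\mathcal L\le\varepsilon_m$ after $\lfloor T/\eta\rfloor$ steps, with probability at least $1-2/m$.*

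The algorithm uses neither $S$ nor $k$. The next theorem supplies the shallow side of the separation.

**Theorem 2.3 (Lower bound).** *Let $\mathcal D=\mathcal N(0,I_d/k)$ and let $1\le\ell\le k/4$ be an integer. If $G$ is a sum of at most $\frac12(4/3)^\ell$ square-integrable ridge functions $g_i(v_i\cdot x)$, then $\mathbb E(G-y)^2=\Omega(1/(k\ell^3))$.*

**Gaussian inputs.** For $\mathcal N(0,I_d/k)$ one can take $B=O(d^2)$. Thus width $\tilde O(\mathrm{poly}(d)/\varepsilon)$ and time $\mathrm{poly}(d)\log(1/\varepsilon)$ give loss $\varepsilon$. Two-layer networks need width $e^{\Omega(k)}$ once $\varepsilon$ is a small multiple of $k^{-4}$.

Here the first layer has to move. The maximal correlation between sums of the first $k$ and the first $d$ terms of an i.i.d. sequence is $\sqrt{k/d}$ (Dembo, Kagan and Shepp, 2001). So no function of $\|x\|$ explains more than a fraction $k/d$ of the variance of $y$.

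**The distribution of RZG.** By their Appendix B.2, the norm has density $\frac dtJ_{d/2}^2(\gamma_dt)$ with $\gamma_d=\Theta(d)$. Moreover $\mathbb P(\|x\|>t)=O(1/t)$ and $\mathbb P(\|x\|<1)=\Omega(1)$. The density is $O(d^2)$ because $|J_{d/2}(z)|\le\min(1,z)$.

Discard training inputs of norm above a sufficiently large $\rho=\mathrm{poly}(d,1/\varepsilon)$. The resulting distribution is $O(d^2\rho^4)$-regular for every $S$. The network we obtain satisfies $0\le f\le2$, so the discarded tail adds $O(1/\rho)$ to the loss. Hence the $\mathrm{poly}(d,1/\varepsilon)$ width and time guarantee of RZG holds for every subspace.

**Differences from RZG.** We start $w_2$ at $-1$ rather than near $0$, and we truncate heavy tails rather than clip gradients. The initialization scale is inverse-polynomial in case (b), which includes their target. In case (a) only its logarithm is polynomial, and we treat only exact gradient flow. We have not optimized the exponents.

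**Conventions.** The letter $Q$ denotes a quantity $B^{O(1)}$ that may change between occurrences. Its exponent is absolute and independent of $C_0,C_1,C_2$. We choose $C_0$, then $C_1$, then $C_2$ sufficiently large. In particular, $QT\le m^{0.01}$ for every $Q$ that appears.

By rotation invariance, take $S=\mathrm{span}(e_1,\dots,e_k)$. For $u$ uniform on the unit sphere of $S$, let
$$c=\mathbb E\sigma(u_1)\in[(2\pi k)^{-1/2},\tfrac12].$$
Finally, define the convex sets
$$\mathcal R_j=\{\theta:\ 1/j\le a\le jB,\ \ b_0/j\le b\le j,\ \ M\le jB\}.$$

## 3 The Infinite-Width Dynamics

This section studies two idealized regimes in which the residual is a function $g(r)$. The proofs are in Appendix B.

A neuron then follows the gradient of $\Phi_g(w)=\mathbb E[g(r)n(w,x)]$. Let $\varphi\in[0,\pi/2]$ be the angle between $w$ and $S$. By symmetry,
$$\Phi_g(w)=\|w\|^2\Psi_g(\varphi),\qquad \Psi_g(0)=c\,\mathbb E[g(r)r].$$
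If $k=d$, then $\varphi\equiv0$ and $P^\perp=0$, and all statements about nonzero angles are to be omitted.

**Lemma 3.1 (Angular velocity).** *Let $g$ be continuous and piecewise linear with $|g'|\le1$. Then*
$$\Psi_g'(\varphi)=-\frac12\,\mathbb E\Big[g'(r)\frac{|x_1||x_d|}{r}\min\big(|x_1|\cos\varphi,\ |x_d|\sin\varphi\big)\Big].\tag{2}$$
*With $\vartheta_g=-\mathbb E[g'(r)x_d^2]$, we have $\Psi_g'(\varphi)=c\vartheta_g\sin\varphi\pm Q\varphi^2$ and*
$$\Phi_g(w)=(\Psi_g(0)\pm Q\varphi^2)\|w\|^2,\qquad \nabla\Phi_g(w)=2\Psi_g(0)w+c\vartheta_gP^\perp w\pm Q\varphi^2\|w\|.\tag{3}$$

In the first regime $F\approx0$, so the residual is $b-y$. Put $\psi=\Psi_{y_0-y}$ and
$$\nu=\frac12\mathbb E\Big[\mathbf 1\{r<1\}\frac{|x_1||x_d|}{r}\min(|x_1|,|x_d|)\Big],\qquad H(\varphi)=\int_0^\varphi\frac{2(\psi(0)-\psi(s))}{-\psi'(s)}\,ds.$$
The function $H$ is chosen so that $\log\|w\|-H(\varphi)$ has the same derivative for all neurons.

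**Lemma 3.2 (Alignment).** *We have $1/Q\le\psi(0)\le Q$, $\ \nu\ge1/Q$, and*
$$\psi'(\varphi)\le-\nu\sin\varphi\cos\varphi,\qquad 0\le H'(\varphi)\le2\tan\varphi.$$
*If $\mathcal D$ is Gaussian, then $\psi(0)\le\nu$.*

In the second regime the neurons are isotropic in $S$ with $M=\lambda^2$, so $F=c\lambda^2r$. Define
$$\alpha=c\tilde a\lambda^2,\quad \tilde h=\tilde b-\alpha r,\quad \tilde R=\sigma(\tilde h)-y,\quad p=-\mathbb E\tilde R,\quad q=\mathbb E[\tilde Rr].$$
The flow (1) becomes
$$\dot{\tilde a}=cq\lambda^2,\qquad \dot{\tilde b}=p,\qquad \dot\lambda=2c\tilde aq\lambda.\tag{4}$$
We pass from the first regime to the second when $M$ reaches $\delta:=m^{-5}$.

**Lemma 3.3 (Reduced dynamics).** *Start (4) with $\tilde a=1$, $\lambda^2=\delta$, $b_0\le\tilde b<1$ and $p,q\ge0$. Then:*

*(i) At all times, $p,q\ge0$, $\ \alpha<\tilde b<1$, $\ \lambda^2\le1/c$ and $\tilde a^2=1+(\lambda^2-\delta)/2$.*

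*(ii) $\exp\int_0^\infty2cq\lambda\,dt\le Q$.*

*(iii) $2-\alpha-\tilde b\le1/m$ after time $T_2=Q\log m$.*

*(iv) If $\mathcal D$ is Gaussian and $k<d$, then $\vartheta_{\tilde R}\le0$ at all times.*

Part (iv) says that for Gaussian inputs, the residual does not push aligned neurons out of $S$ to first order.

## 4 Discretizing the Dynamics with a Polynomial-size Network

A *$\delta$-flow* is a Lipschitz curve from our initialization that satisfies (1) almost everywhere, up to errors $\delta$ in $\dot a$ and $\dot b$ and $\delta\|w_i\|$ in $\dot w_i$. In case (a) of Theorem 2.2, $\theta(t)$ denotes the exact flow. In case (b) it denotes any $\delta$-flow. Every estimate at time $t\le T$ uses only the curve on $[0,t]$.

Let $\varphi_i$ be the angle of $w_i$, and let $\varphi_{\max}=\max_i\varphi_i$. Set
$$u_i=\frac{Pw_i}{\|Pw_i\|},\qquad \mu_i=e^{-2H(\varphi_i(0))},\qquad \omega_i=\sqrt{\frac{\mu_i}{\mathbb E_j\mu_j}}\;u_i(0),\qquad \zeta=10B^3\sqrt{\frac{\log m}m}.$$
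Thus $\omega_i\in S$ and $\mathbb E_i\|\omega_i\|^2=1$. Up to a common scale, $\omega_i$ is the predicted destination of neuron $i$.

**Lemma 4.1 (Initialization).** *With probability at least $1-1/m$, we have $\cos\varphi_i(0)\ge m^{-3}$ for all $i$, and $|\mathbb E_in(\omega_i,x)-cr|\le\zeta\|x\|$ for all $x$.*

We work on this event from now on.

### 4.1 Stage 1: Finding the Subspace

Let $T_1$ be the first time that $M=\delta$, and let $\hat b(t)=y_0-(y_0-b_0)e^{-t}$. At time $T_1$, start (4) from $(\tilde a,\tilde b,\lambda)=(1,\hat b(T_1),\sqrt\delta)$. Define
$$\tilde\theta=(\tilde a,\tilde b,\lambda\omega_1,\dots,\lambda\omega_m),\qquad \Delta=\|\theta-\tilde\theta\|/\lambda.$$

**Lemma 4.2 (Stage 1).** *We have $T_1\le T/4$, and $\theta\in\mathcal R_2$ on $[0,T_1]$. At time $T_1$, the hypotheses of Lemma 3.3 hold, $\Delta=O(1/m)$, and $\varphi_{\max}\le2m^{-3}$. In case (a), the last bound persists on $[T_1,T_1+T_2]$ for as long as $\theta$ stays in $\mathcal R_2$.*

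### 4.2 Stage 2: Fitting the Target Function

Stage 2 is the interval $[T_1,T_1+T_2]$ in case (a), and $[T_1,T]$ in case (b).

**Lemma 4.3 (Stage 2).** *Throughout Stage 2, $\theta\in\mathcal R_2$, $\ \Delta\le QT\zeta$, and $|h(x)-\tilde h(x)|\le QT\zeta(1+\|x\|)$ for all $x$.*

These lemmas are proved in Appendices C and D.

*Proof of Theorem 2.2.* We have $T_1+T_2\le T/2$. At any time $t\ge T_1+T_2$ in Stage 2, Lemmas 3.3(iii) and 4.3 give
$$|h(x)-(1-\|Px\|)|\le QT\zeta(1+\|x\|)\quad\text{for all }x.\tag{5}$$
Hence $\mathcal L\le QT^2\zeta^2\le\varepsilon_m$. Appendix E shows that interpolated SGD is a $\delta$-flow, except with additional probability $1/m$. ∎

## 5 Conclusion

Joint training of a three-layer mean-field network finds an unknown subspace and, by (5), recovers the feature $\|P_Sx\|$ uniformly. It remains open whether inverse-polynomial initialization and SGD suffice for every regular distribution. Unknown link functions and bottlenecks of dimension greater than one are also left open.

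## A Preliminaries

We use throughout that $\bar x$ is uniform and independent of $\|x\|$, and that $\mathbb P(|\bar x_1|\le s)\le s\sqrt d$. Let $V=\min_z\mathbb E[(r-z)^2\mathbf 1\{r<1\}]$.

**Lemma A.1 (Input distribution).**

*(i) $\mathbb E(1+\|x\|)^2\le B$. If $I$ is an interval of length at most $s$, possibly depending on $\bar x$, then $\mathbb E[(1+\|x\|)^2\mathbf 1\{1/\|x\|\in I\}]\le Bs$.*

*(ii) $y_0\ge b_0$, $\ \mathrm{Cov}(r,-y)\ge V\ge1/Q$, and $\nu\ge1/Q$.*

**Lemma A.2 (Smoothness).** *Let $\theta,\theta'\in\mathcal R_4$.*

*(i) $\|\nabla n(w,x)\|\le2\|w\|\|x\|$ and $\mathbb E_{\bar x}\|\nabla n(w,x)-\nabla n(w',x)\|\le4\|w-w'\|\|x\|$.*

*(ii) $\mathbb E[(1+\|x\|)|R-R'|]\le QD$, where $D=|b-b'|+\sup_{\|x\|=1}|aF-a'F'|$.*

*(iii) Suppose $|a-a'|,|b-b'|\le s\le1$ and $\|w_i-w_i'\|\le s\|w_i\|$ for all $i$. Then the velocities (1) differ by at most $Qs$ in $a$ and $b$, and by at most $Qs\|w_i\|$ in $w_i$.*

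In $\mathcal R_4$ we have $\|\dot w_i\|\le Q\|w_i\|$, so neurons never vanish. By (iii), the flow therefore exists and is unique while it stays in $\mathcal R_2$.

*Proof of Lemma A.1.* For (i), integrate $B(1+t)^{-2}$. For the second claim, bound this by $Bt^{-2}$ and substitute $1/t$.

For (ii), split according to whether $\|P\bar x\|\ge\sqrt s$. This gives $\mathbb P(|r-z|\le s)\le3B\sqrt s$ for every $z$. The same bound holds with $|x_1|$ or $|x_d|$ in place of $r$.

Taking $s=(6B^2)^{-2}$ gives $y_0\ge s/(2B)\ge B^{-9}$ and $V\ge s^2/(2B)$. Taking $s=(12B^2)^{-2}$ gives $\nu\ge s^3/(4B)$. Finally, $y$ is a nonincreasing $1$-Lipschitz function of $r$. With an independent copy $(r',y')$,
$$\mathrm{Cov}(r,-y)=\tfrac12\mathbb E(r-r')(y'-y)\ge\mathrm{Var}(y)\ge V.\qquad∎$$

*Proof of Lemma A.2.* (i) We have $\nabla n=\sigma(w\cdot x)\bar w+\|w\|\sigma'(w\cdot x)x$. For unit $x$, the first term is $2$-Lipschitz in $w$. The second changes by at most $\|w-w'\|$, plus $\min(\|w\|,\|w'\|)$ if the signs of $w\cdot x$ and $w'\cdot x$ differ. That event has probability $\angle(w,w')/\pi$, and $\min(\|w\|,\|w'\|)\angle(w,w')\le\frac\pi2\|w-w'\|$.

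(ii) We have $|f-f'|\le D(1+\|x\|)$. The signs of $h$ and $h'$ differ only if $1/\|x\|$ lies between $aF(\bar x)/b$ and $a'F'(\bar x)/b'$. This interval has length at most $QD$, so Lemma A.1(i) applies.

(iii) Combine (i) and (ii) with $|R|\le4$ and $|F-F'|\le Qs\|x\|$. ∎

## B Proofs for the Infinite-Width Dynamics

*Proof of Lemma 3.1.* Let $z=x_1\cos\varphi+x_d\sin\varphi$, so that $\Psi_g(\varphi)=\mathbb E[g(r)\sigma(z)]$. The vector field $X=x_d\partial_1-x_1\partial_d$ generates rotations that preserve $\mathcal D$. It satisfies $Xz=\partial_\varphi z$ and $Xr=x_1x_d/r$. Integrating by parts along its circles gives
$$\Psi_g'(\varphi)=\mathbb E[g(r)X\sigma(z)]=-\mathbb E\Big[g'(r)\frac{x_1x_d}r\sigma(z)\Big].$$
For $s,t\ge0$ and independent uniform signs $\epsilon,\epsilon'$, we have $\mathbb E[\epsilon\epsilon'\sigma(\epsilon s+\epsilon't)]=\frac12\min(s,t)$. Averaging over the signs of $x_1$ and $x_d$ proves (2).

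The minimum in (2) equals $|x_d|\sin\varphi$ except on the event $|x_1|<|x_d|\tan\varphi$. This event depends only on $\bar x$ and has probability $2\varphi/\pi$. Also $|x_1|/r\le1$ and $\mathbb E[|x_1|/r\mid r,x_d]=2c$. Hence $\Psi_g'=c\vartheta_g\sin\varphi\pm Q\varphi^2$.

Finally, $\nabla\Phi_g=2\Psi_gw+\|w\|\Psi_g'e_\varphi$, where $e_\varphi$ is the unit tangent in the direction of increasing $\varphi$. Since $\|w\|\sin\varphi\,e_\varphi=P^\perp w\pm O(\varphi^2)\|w\|$, (3) follows. ∎

*Proof of Lemma 3.2.* We have $\psi(0)=c\,\mathrm{Cov}(r,-y)$, so Lemma A.1 gives the bounds on $\psi(0)$ and $\nu$.

Apply (2) with $g'=\mathbf 1\{r<1\}$, and let $A(\varphi)$ denote the minimum in (2). The bound on $\psi'$ follows from $A(\varphi)\ge\sin\varphi\cos\varphi\min(|x_1|,|x_d|)$.

For $s\le\varphi$ we have $A(s)\le A(\varphi)\cos s/\cos\varphi$. Integrating over $s$ gives $\psi(0)-\psi(\varphi)\le-\psi'(\varphi)\tan\varphi$, which is the bound on $H'$.

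Lastly, $\int_0^{\pi/2}A\le\min(|x_1|,|x_d|)$, so $\psi(0)-\psi(\pi/2)\le\nu$. For Gaussian inputs $x_d$ is independent of $r$, so $\psi(\pi/2)=0$. ∎

*Proof of Lemma 3.3.* (i) By (4), $\tilde a^2-\lambda^2/2$ is constant. Also $\dot\alpha=\gamma q$, where $\gamma=c^2\lambda^4+4c\tilde a\alpha>0$. With $\chi=\mathbf 1\{\tilde h>0\}$,
$$\dot p=-\mathbb E[\chi]\,p+\gamma\mathbb E[r\chi]\,q,\qquad \dot q=\mathbb E[r\chi]\,p-\gamma\mathbb E[r^2\chi]\,q.$$
The off-diagonal coefficients are nonnegative, so $p,q\ge0$ is preserved. Hence $\tilde a$, $\tilde b$ and $\lambda$ are nondecreasing.

Initially $\alpha<\tilde b<1$. At a point with $\alpha<\tilde b=1$ we would have $p<0$. At a point with $\alpha=\tilde b<1$ we would have $\tilde R=(\tilde b-1)y$, so $q<0$. Points with $\alpha=\tilde b=1$ are equilibria of a locally Lipschitz system and are not reached in finite time. Thus $\alpha<\tilde b<1$ always, and so $\lambda^2\le1/c$.

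(ii) We have $2cq\lambda=\dot\lambda/\tilde a\le\sqrt2\,\dot\lambda/\sqrt{1+\lambda^2}$. Its integral is $O(\log B)$.

(iii) Let $z=\mathbb E[r\mid r<1]\in[0,1]$. For $r<1$ we have $\tilde R=\tilde b-1+(1-\alpha)r$, and for $r\ge1$ we have $\tilde R\ge0$. Therefore
$$p+q\ge zp+q=\mathbb E[\tilde R(r-z)]\ge(1-\alpha)V.$$
Now $\int p\,dt\le1$. Since $\dot\alpha\ge4c\alpha q$, we also have $\int q\,dt\le\frac1{4c}\log\frac1{c\delta}$. So $\alpha$ reaches $1/2$ within time $Q\log m$. From then on,
$$\tfrac d{dt}(2-\alpha-\tilde b)\le-2c(p+q)\le-2cV(1-\alpha)\le-cV(2-\alpha-\tilde b).$$

(iv) Let $\mathcal D=\mathcal N(0,\tau^2I)$, so that $\vartheta_{\tilde R}=-\tau^2\mathbb E\tilde R'$. The density of $r$ is $\varrho(r)\propto r^{k-1}e^{-r^2/2\tau^2}$. Integration by parts gives
$$\mathbb E\tilde R'=q/\tau^2-(k-1)\mathbb E[\tilde R/r]-\tilde R(0)\varrho(0),$$
where the middle term is absent if $k=1$. The function $\tilde R$ is negative below $r_0=(1-\tilde b)/(1-\alpha)$ and nonnegative above it. Hence $\mathbb E[\tilde R/r]\le\mathbb E\tilde R/r_0\le0$, and all three terms are nonnegative. ∎

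## C Stage 1

Case (a) needs a bound on the angles that has no additive error.

**Lemma C.1.** *Along the exact flow in $\mathcal R_2$, $\ \dot\varphi_i\le a\psi'(\varphi_i)+QM\varphi_{\max}$ almost everywhere.*

The proofs below use the decomposition $R=(b-y)+R_1$. In $\mathcal R_2$,
$$R_1=-\min(aF,b)+y\mathbf 1\{aF\ge b\},\qquad |R_1|\le aF(1+1/b)\le QM\|x\|.\tag{6}$$
With $\kappa=\mathbb E\sigma(x_1)\le Q$, the main part of the residual has potential
$$\Phi_{b-y}(w)=\|w\|^2\big(\psi(\varphi)+(b-y_0)\kappa\big).$$

*Proof of Lemma 4.1.* The first claim fails with probability at most $m\cdot m^{-3}\sqrt d$.

By Lemma 3.2, $\cos^4\varphi_i(0)\le\mu_i\le1$. Each $\mu_i$ therefore has mean at least $(k/d)^2$. By Hoeffding's inequality, $\mathbb E_i\mu_i\ge1/(2d^2)$ except with probability $e^{-m/(2d^4)}$.

The vector $u_i(0)$ is uniform on the unit sphere of $S$ and independent of $\mu_i$. So for unit $x\in S$, the variables $\mu_i(\sigma(u_i(0)\cdot x)-c)$ are independent, centered, bounded by $1$, and $1$-Lipschitz in $x$. Apply Hoeffding's inequality on a $1/m$-net of size at most $(3m)^d$. Except with probability $m^{-2}$, their average is uniformly at most $5\sqrt{d\log m/m}$ in absolute value. Divide by $\mathbb E_i\mu_i$ and use homogeneity. ∎

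*Proof of Lemma C.1.* The term $b-y$ contributes $a\psi'(\varphi_i)$. The remaining velocity is $v_i=a\mathbb E[R_1\nabla n(w_i,x)]$, and $\|v_i\|\le QM\|w_i\|$ by (6).

Let $\theta^\circ$ be obtained by replacing every $w_j$ by $Pw_j$. The reflection $x\mapsto Px-P^\perp x$ shows that $P^\perp v_i^\circ=0$. Moreover, $|F-F^\circ|\le2M\varphi_{\max}\|x\|$ and $R_1-R_1^\circ=R-R^\circ$. Lemma A.2(i),(ii) and (6) give
$$\|P^\perp v_i\|\le\|v_i-v_i^\circ\|\le QM\varphi_{\max}\|w_i\|.$$
The contribution of $v_i$ to $\dot\varphi_i$ is at most $(\|P^\perp v_i\|+\|v_i\|\sin\varphi_i)/\|w_i\|$, which proves the claim. ∎

*Proof of Lemma 4.2.* We first work on $[0,\min(T_1,T)]$. Put $\delta'=m^{-4.9}$, so that $QT\delta\le\delta'$.

**The second layer.** While $\theta\in\mathcal R_2$, (6) gives $\dot a=\pm Q\delta$ and $\dot b=y_0-b\pm Q\delta$. Thus $a=1\pm QT\delta$ and $b=\hat b\pm Q\delta$. Since $b_0\le\hat b\le y_0<1$, the curve cannot leave $\mathcal R_2$.

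**The first layer.** Define the nondecreasing function
$$\beta(t)=2\psi(0)+2\kappa(\hat b(t)-y_0)=2c\,\mathbb E[(\hat b(t)-y)r]\le2\psi(0).$$
We have $\dot w_i=\nabla\Phi_{\hat b-y}(w_i)\pm\delta'\|w_i\|$. Therefore
$$\dot\varphi_i=\psi'(\varphi_i)\pm\delta',\qquad \tfrac d{dt}\log\|w_i\|=\beta-2(\psi(0)-\psi(\varphi_i))\pm\delta',\qquad \|\dot u_i\|\le\frac{\delta'}{\cos\varphi_i}.\tag{7}$$
Whenever $\sin\varphi_i$ and $\cos\varphi_i$ are both at least $m^{-3}/2$, Lemma 3.2 gives $\frac d{dt}\log\tan\varphi_i\le-\nu/2$. Hence $\cos\varphi_i\ge m^{-3}$ throughout. Also $\sin\varphi_i\le m^{-3}$ from time $T_0:=12\nu^{-1}\log m$ onward.

In particular, $H'(\varphi_i)\le2m^3$. By (7) and the definition of $H$,
$$\tfrac d{dt}\big(\log\|w_i\|-H(\varphi_i)\big)=\beta\pm3m^3\delta'.$$
Integrating this and the last bound in (7) gives
$$\log\|w_i(t)\|=-\Gamma\log m+\int_0^t\beta+H(\varphi_i(t))-H(\varphi_i(0))\pm\frac1m,\qquad \|u_i(t)-u_i(0)\|\le\frac1m.\tag{8}$$

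**Duration.** We have $\int_0^t\beta\ge2\psi(0)t-2\kappa$ and $H(\varphi_i(0))\le6\log m$. So (8) forces $T_1\le Q\Gamma\log m\le T/4$.

At time $T_1$, some neuron has norm at least $m^{-5/2}$. By (7),
$$2\psi(0)T_1\ge\int_0^{T_1}\beta\ge(\Gamma-3)\log m.\tag{9}$$
This implies $T_1\ge T_0$. In case (a) we use that $C_0$ is large, and in the Gaussian case we use $\Gamma=30$ and $\psi(0)\le\nu$. If $k=d$, no alignment is needed. In all cases, $\varphi_{\max}(T_1)\le2m^{-3}$.

**The state at $T_1$.** By (8), $w_i(T_1)=s\sqrt{\mu_i}\,(u_i(0)\pm O(1/m))$ for some $s$ independent of $i$. Since $M=\delta$,
$$w_i(T_1)=\sqrt\delta\,\big(\omega_i\pm O(1/m)\|\omega_i\|\big).$$
The errors in $a$ and $b$ are at most $\delta'\le\sqrt\delta/m$. Hence $\Delta(T_1)=O(1/m)$.

Next, $p\ge y_0-\hat b(T_1)\ge0$. Since $\beta$ is nondecreasing, (9) gives $\beta(T_1)\ge1/T$. Using $\sigma(z)\ge z$,
$$q\ge\frac{\beta(T_1)}{2c}-\alpha\,\mathbb Er^2\ge\frac1T-Q\delta>0.$$

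**Persistence in case (a).** On $[T_0,T_1]$ we have $M\le\delta$. Lemmas C.1 and 3.2 then give $\dot\varphi_{\max}\le-\frac\nu2\varphi_{\max}$. After $T_1$, they give $\dot\varphi_{\max}\le Q\varphi_{\max}$ while $\theta\in\mathcal R_2$. So on $[T_1,T_1+T_2]$,
$$\varphi_{\max}\le2m^{-3}\exp\big(QT_2-\nu(T_1-T_0)/2\big).$$
Both $T_0$ and $T_2$ are at most $Q\log m$, independently of $\Gamma$. By (9), the exponent is negative once $C_0$ is large. ∎

## D Stage 2

**Induction Hypothesis D.1.** $\Delta\le m^{-1/3}$ and $\varphi_{\max}\le m^{-1/4}$.

Both inequalities hold strictly at $T_1$. With Lemma 3.3(i), they imply
$$\theta\in\mathcal R_2,\qquad \sqrt M\le2\lambda\le Q,\qquad \varphi_{\max}^2\le\zeta,\qquad (\Delta+\zeta)^2\le\zeta.$$

Let $h_{\rm ref}$ be the pre-activation of the finite network with parameters $\tilde\theta$. Lemma 4.1 gives $|h_{\rm ref}-\tilde h|\le Q\lambda\zeta\|x\|$. On $\mathcal R_2$ we have $\|\nabla_\theta h\|\le Q(1+\|x\|)$. Consequently,
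$$|h-\tilde h|\le\epsilon_1(1+\|x\|),\qquad \epsilon_1:=Q\lambda(\Delta+\zeta).\tag{10}$$

The first lemma controls the inputs on which the learner is inactive but the target is positive. The second is the main estimate.

**Lemma D.2.** *Under Hypothesis D.1, $J=y\mathbf 1\{h\le0\}$ satisfies $\mathbb E[J(1+\|x\|)]\le Q\epsilon_1^2$.*

**Lemma D.3.** *Under Hypothesis D.1, $\ \frac12\frac d{dt}\Delta^2\le2cq\lambda\Delta^2+Q\zeta(\Delta+\zeta)$.*

*Proof of Lemma D.2.* If $y>0$, then $\tilde h\ge\tilde b(1-r)\ge b_0y$. By (10), $J\ne0$ therefore implies $0<y\le s(1+\|x\|)$, where $s=\epsilon_1/b_0\le1/2$.

With $z=\|P\bar x\|\le1$, this says that $1/\|x\|\in(z,\frac{z+s}{1-s}]$. The interval has length at most $4s$. Lemma A.1(i) bounds the expectation by $4Bs^2$. ∎

*Proof of Lemma D.3.* For a function $G(x)$, let $\mathcal V_G(\theta)=-\mathbb E[G\nabla_\theta h]$. Then $\dot\theta=\mathcal V_R(\theta)+e$ with $\|e\|\le Q\delta$. Since $\omega_i\in S$, (3) and (4) give $\dot{\tilde\theta}=\mathcal V_{\tilde R}(\tilde\theta)$ exactly.

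Put $\xi=\theta-\tilde\theta$, with components $\xi_a,\xi_b,\xi_i$. Then
$$\tfrac12\tfrac d{dt}\|\xi\|^2=\underbrace{\langle\xi,\mathcal V_{\tilde R}(\theta)-\mathcal V_{\tilde R}(\tilde\theta)\rangle}_{\rm I}+\underbrace{\langle\xi,\mathcal V_{R-\tilde R}(\theta)\rangle}_{\rm II}+\langle\xi,e\rangle.$$
Since $\lambda\ge\sqrt\delta$ and $\sqrt\delta\le\zeta$, the last term is at most $Q\lambda^2\zeta\Delta$.

**The local term.** Write $\Phi=\Phi_{\tilde R}$ and $\tilde w_i=\lambda\omega_i$. The $b$-components cancel, so
$${\rm I}=\xi_a\big(\mathbb E_i\Phi(w_i)-cq\lambda^2\big)+\mathbb E_i\langle\xi_i,\ a\nabla\Phi(w_i)-2c\tilde aq\tilde w_i\rangle.$$
Insert (3), where $\Psi_{\tilde R}(0)=cq$. The term $c\vartheta_{\tilde R}P^\perp w_i$ is handled as follows.

- If $k=d$, it vanishes.
- For Gaussian inputs, its inner product with $\xi_i$ is $c\vartheta_{\tilde R}\|P^\perp w_i\|^2\le0$, by Lemma 3.3(iv).
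- In case (a), its norm is at most $Q\zeta\|w_i\|$, by Lemma 4.2.

With $W^2=\mathbb E_i\|\xi_i\|^2$, we obtain
$$\begin{aligned}
{\rm I}&\le cq\big[\xi_a(M-\lambda^2)+2\mathbb E_i\langle\xi_i,aw_i-\tilde a\tilde w_i\rangle\big]+Q\zeta\lambda\|\xi\|\\
&=cq\big[2\tilde aW^2+4\xi_a\mathbb E_i\langle\tilde w_i,\xi_i\rangle+3\xi_aW^2\big]+Q\zeta\lambda\|\xi\|\\
&\le\lambda^2\big[(2c\tilde aq+2cq\lambda)\Delta^2+Q\zeta\Delta\big].
\end{aligned}$$
The last line uses $0\le q\le Q$, $\ 4|\xi_a|\lambda W\le2\lambda\|\xi\|^2$, and $\Delta^2\le\zeta$.

**The interaction term.** Write $\langle\nabla_\theta h(\theta),\xi\rangle=h-h_{\rm ref}+Z$. Expanding gives
$$-Z=\xi_a\mathbb E_i\langle\nabla n(w_i,x),\xi_i\rangle+\tilde a\,\mathbb E_i\big[\langle\nabla n(w_i,x),\xi_i\rangle-n(w_i,x)+n(\tilde w_i,x)\big].$$
Integrating Lemma A.2(i) along the segments from $\tilde w_i$ to $w_i$ gives $\mathbb E_{\bar x}|Z|\le Q\|\xi\|^2\|x\|$. Since $R-\tilde R=\sigma(h)-\sigma(\tilde h)+J$,
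$${\rm II}=-\mathbb E\big[(\sigma(h)-\sigma(\tilde h))(h-\tilde h)\big]-\mathbb E\big[(\sigma(h)-\sigma(\tilde h))(\tilde h-h_{\rm ref}+Z)\big]-\mathbb E\big[J\langle\nabla_\theta h,\xi\rangle\big].$$
The first term is nonpositive because $\sigma$ is nondecreasing. By (10) and Lemma D.2,
$${\rm II}\le Q\epsilon_1(\lambda\zeta+\|\xi\|^2)+Q\epsilon_1^2\|\xi\|\le Q\lambda^2\zeta(\Delta+\zeta).$$

**Normalization.** We have
$$\tfrac12\tfrac d{dt}\Delta^2=\lambda^{-2}\cdot\tfrac12\tfrac d{dt}\|\xi\|^2-(\dot\lambda/\lambda)\Delta^2.$$
By (4), $\dot\lambda/\lambda=2c\tilde aq$. This cancels the first term in the bound on I, and the lemma follows. ∎

*Proof of Lemma 4.3.* Let $U=\sqrt{\Delta^2+\zeta^2}$. While Hypothesis D.1 holds, Lemma D.3 gives $\dot U\le2cq\lambda U+Q\zeta$. By Lemma 3.3(ii),
$$\Delta\le U\le QT\zeta\le\tfrac12m^{-1/3}.$$

It remains to improve the bound on the angles. In case (a), Lemma 4.2 does so, and if $k=d$ there is nothing to prove. For Gaussian inputs, (10) and Lemma D.2 give
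$$\dot w_i=a\nabla\Phi_{\tilde R}(w_i)\pm Qm^{-1/3}\|w_i\|.$$
Lemmas 3.1 and 3.3(iv) then give $\dot\varphi_i\le Q\varphi_i^2+Qm^{-1/3}\le Qm^{-1/3}$. Hence
$$\varphi_{\max}\le2m^{-3}+QTm^{-1/3}\le\tfrac12m^{-1/4}.$$

Both bounds in Hypothesis D.1 have improved by a factor of two. By continuity, the hypothesis holds throughout Stage 2. The bound on $h-\tilde h$ is (10). ∎

## E From Gradient Flow to Stochastic Gradient Descent

In $\mathcal R_2$, a single-sample velocity is at most $Q(1+\|x\|)$ in $a$ and $b$, and at most $Q\|x\|\|w_i\|$ in $w_i$.

Call a step *bad* if it starts in $\mathcal R_2$ and its batch error exceeds $\delta/2$ in $a$ or $b$, or exceeds $\delta\|w_i\|/2$ in some $w_i$. By Chebyshev's inequality and a union bound, the probability of any bad step is at most
$$\frac T\eta\cdot\frac{(m+2)Q}{m^{19}\delta^2}\le\frac{QT}{m^2}\le\frac1m.$$

Suppose no step is bad, and interpolate the iterates linearly. Assume inductively that the interpolation is a $\delta$-flow up to time $j\eta$. By Lemmas 4.2 and 4.3, $\theta(j\eta)\in\mathcal R_2$.

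During the next step, $a$ and $b$ move by at most $Q\eta$, and $w_i$ moves by at most $Q\eta\|w_i\|$. By Lemma A.2(iii), the population velocity changes by at most $Q\eta\le\delta/4$ in the same relative sense. Adding the batch error shows that the interpolation is a $\delta$-flow up to time $(j+1)\eta$.

The last iterate has time at least $T/2\ge T_1+T_2$, so (5) applies to it. ∎

## F The Lower Bound

*Proof of Theorem 2.3.* Conditioning $G$ on $Px$ does not increase its error, and turns each ridge function into a ridge function on $S$. After rescaling, it suffices to prove a bound $\Omega(\ell^{-3})$ for the target $Y=\sigma(\sqrt k-\|x\|)$ with $x\sim\mathcal N(0,I_k)$. Let $N\le\frac12(4/3)^\ell$ be the number of ridge functions.

Identify the Hermite component of degree $2j$ isometrically with a symmetric tensor of order $2j$, and flatten it to a $k^j\times k^j$ matrix. A ridge function gives a multiple of $v^{\otimes2j}$. So $G$ gives a matrix of rank at most $N$.

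The target $Y$ is radial, so its odd components vanish. Its component $Y_{2j}$ is a multiple of the rotation-invariant tensor, whose flattening is
$$A_j=\mathbb E\big[u^{\otimes j}(u^{\otimes j})^\top\big],\qquad u\sim\mathrm{Unif}(\mathbb S^{k-1}).$$
The nonzero eigenvalues of $A_j$ are those of the kernel $(u\cdot u')^j$ on the sphere. Thus $\|A_j\|_F^2=\mathbb Eu_1^{2j}$, and Schur's test gives $\|A_j\|_{\rm op}\le\mathbb E|u_1|^j$. By the Eckart–Young theorem,
$$\|Y_{2j}-G_{2j}\|^2\ge(1-N\rho_j)\|Y_{2j}\|^2,\qquad \rho_j=\frac{(\mathbb E|u_1|^j)^2}{\mathbb E|u_1|^{2j}}.$$

The map $s\mapsto\log\mathbb E|u_1|^s$ is convex, so $\rho_j$ is nonincreasing in $j$. Using $\mathbb Eu_1^{2\ell}=\prod_{i<\ell}\frac{2i+1}{k+2i}$ and $\ell\le k/4$,
$$\rho_{2\ell}=\prod_{i=0}^{\ell-1}\frac{2i+1}{2i+2\ell+1}\cdot\frac{k+2i+2\ell}{k+2i}\le\Big(\frac34\Big)^\ell.$$
Summing over $j\ge2\ell$ gives $\|Y-G\|^2\ge\frac12\|Y-Y_{<4\ell}\|^2$.

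The projection $Y_{<4\ell}$ is radial, so it is a polynomial in $\|x\|$ of degree less than $4\ell$. For $k\ge4$, the density of $t=\|x\|-\sqrt k$ is bounded below on $[-1,1]$ by an absolute constant. There $Y=(|t|-t)/2$. The orthonormal Legendre coefficient of $|t|$ in degree $2j$ has magnitude $\Theta(j^{-2})$. Hence
$$\|Y-Y_{<4\ell}\|^2=\Omega\Big(\sum_{j\ge2\ell}j^{-4}\Big)=\Omega(\ell^{-3}).\qquad∎$$
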